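\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Rset}{\mathbb R}
\newcommand{\Cset}{\mathbb C}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\A}{\mathcal A}
\newcommand{\D}{\mathcal D}
\newcommand{\R}{\mathcal R}
\newcommand{\E}{\mathcal E}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Ima}{Im}
\DeclareMathOperator{\real}{Re}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\meas}{meas}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\title{Rank conditions, small denominators and the time of exact null controllability: neutral type systems with square integrable kernels}
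\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Rabah, Sklyar and Barkhayev showed that two rank conditions are necessary for exact null controllability of a linear neutral type system in $\Rset^n$, and conjectured that they are sufficient. We take any system with $L_2$ kernels and a nonzero input matrix which satisfies them, and multiply its kernels on the right by a real matrix $H$. For initial functions in $H^1$, the resulting system is exactly null controllable for all $H$ outside a set of Hausdorff dimension at most $n^2-1$. For almost every $H$, any time greater than $T_*=\max\{n,\ell+3\nu\}$ suffices, where $\ell$ and $\nu$ are the dimension and the nilpotency index of the uncontrollable part of the neutral term. For one input and $\ell\ge1$, we prove that $T_*$ cannot be lowered and that the exceptional set cannot be omitted. A dual statement concerns final observability.
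\end{abstract}
\textbf{Keywords:} Neutral type system, exact null controllability, minimal time, complete stabilizability, small denominators.

\section{Introduction}
We deal with the control system
\begin{equation}\label{sys}
\dot z(t)=A_{-1}\dot z(t-1)+Lz_t+Bu(t),
\end{equation}
in which $z(t)\in\Rset^n$, $u(t)\in\Rset^m$, $B\neq0$ and
$$
Lz_t=\int_{-1}^0\left[A_2(\theta)\dot z(t+\theta)+A_3(\theta)z(t+\theta)\right]\dd\theta .
$$
The real kernels $A_2,A_3$ are only assumed to be square integrable. The state $(z(t)-A_{-1}z(t-1),z_t)$ evolves in $M_2=\Rset^n\times L_2(-1,0;\Rset^n)$. The domain $D(\A)$ of the generator consists of the states given by initial functions in $H^1(-1,0;\Rset^n)$. With the notation $\tilde k(\lambda)=\int_{-1}^0\e^{\lambda\theta}k(\theta)\dd\theta$, the characteristic matrix is
$$
\Delta(\lambda)=\lambda I-\lambda\e^{-\lambda}A_{-1}-\lambda\tilde A_2(\lambda)-\tilde A_3(\lambda).
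$$

The main theorem of Rabah, Sklyar and Barkhayev \cite[Section 3]{RSB17} says that exact null controllability implies
\begin{description}
\item[Condition 1.] $\rank\begin{pmatrix}\Delta(\lambda)&B\end{pmatrix}=n$ for every $\lambda\in\Cset$;
\item[Condition 2.] $\rank\begin{pmatrix}\mu I-A_{-1}&B\end{pmatrix}=n$ for every $\mu\in\Cset\setminus\{0\}$.
\end{description}
They also proved that these conditions are equivalent to complete stabilizability: any decay rate can be obtained by a feedback $u=F_{-1}\dot z(t-1)+Fz_t$ with $F$ of the same form as $L$. They conjectured that the conditions imply exact null controllability.

Sufficiency has been established under structural assumptions. Colonius \cite{Col} treated retarded systems with one discrete delay, and Olbrot and Pandolfi \cite{OP} a wider class of retarded systems. Classes of neutral systems with discrete delays are covered in \cite{MM,KP}. If the pair $(A_{-1},B)$ is controllable, arbitrary kernels are allowed, and the critical time is the controllability index \cite{RS07,RSB16}. The closest later work is \cite{BRS19}. It proves the conjecture for $A_{-1}=0$ and $m=1$ when $Lz_t$ is the sum of $A_1z(t-1)$, with $(A_1,B)$ controllable, and of integral terms whose kernels vanish near $-1$.

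Our aim is a converse which requires neither controllability of $(A_{-1},B)$ nor any structure of the kernels. We keep $A_{-1}$ and $B$ fixed and include (\ref{sys}) in the family
\begin{equation}\label{sysH}
\dot z(t)=A_{-1}\dot z(t-1)+L(Hz_t)+Bu(t),\qquad H\in\Rset^{n\times n},
\end{equation}
whose kernels are $A_2H$ and $A_3H$. Let $\R=\Ima(B\ \ A_{-1}B\ \cdots\ A_{-1}^{n-1}B)$. Condition 2 means that $A_{-1}$ induces a nilpotent map of $\Rset^n/\R$. In that case put
$$
\kappa=\dim\R,\quad \ell=n-\kappa,\quad \nu=\min\{k\ge0:\Ima A_{-1}^k\subset\R\},\quad T_*=\max\{n,\ell+3\nu\}.
$$
For initial functions in $H^1$ we obtain two results.
\begin{itemize}
\item Let Condition 2 hold, and let Condition 1 hold at $\lambda=0$. For $T>T_*$, the matrices $H$ for which (\ref{sysH}) is not exactly null controllable at time $T$ form a set of Hausdorff dimension at most $n^2-1+2\nu/(T-\ell-\nu)<n^2$ (Theorem~\ref{main}).
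\item If moreover $m=1$ and $\ell\geq1$, then for a Baire generic kernel $A_2$ the minimal time equals $T_*$ for almost every $H$. For such kernels there are also matrices $H$ for which Conditions 1 and 2 hold and no time suffices (Theorem~\ref{sharp}).
\end{itemize}
Thus the conjecture holds in every family (\ref{sysH}) off a set of codimension at least one, and some exceptional set is unavoidable.

As in \cite{RS07,RSB16,BRS19}, we simplify the system by feedback and solve a moment problem. The difficulty is that nothing is known about the location of the roots whose real parts tend to $-\infty$. That close eigenvalues can increase the control time is known for parabolic systems \cite{ABGT}. To estimate the small denominators we borrow the idea of fractional moments from \cite{AM} and that of semialgebraic approximation from \cite{Yom}. The dimension count follows the pattern of the Jarn\'{\i}k--Besicovitch theorem.

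Section~\ref{prel} contains the definitions and the estimates of small denominators. The two theorems are proved in Section~\ref{neutral}. Section~\ref{observ} treats the dual problem, and Section~\ref{examples} gives examples.

\section{Preliminary results}\label{prel}
Below, $C$ and $c$ are positive constants which may change from line to line, and $\hat z(\lambda)=\int_\Rset\e^{-\lambda t}z(t)\dd t$.

\subsection{Null controllability and its cost}
Put $\D z(t)=\dot z(t)-A_{-1}\dot z(t-1)-Lz_t$, so that $\widehat{\D z}=\Delta\hat z$ for $z$ of compact support. For $T>1$, a \emph{$T$-trajectory} is a function $z\in H^1(-1,\infty;\Rset^n)$ which vanishes for $t\ge T-1$ and satisfies $\D z(t)\in\Ima B$ for almost all $t>0$.

\begin{definition}\label{def}
System (\ref{sys}) is exactly null controllable at time $T$ if each $\varphi\in H^1(-1,0;\Rset^n)$ extends to a $T$-trajectory. It is exactly null controllable if there is such a $T$. The infimum of these $T$ is the minimal time.
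\end{definition}

The definition in \cite{RSB17} is written for all initial states in $M_2$, although the proof of Condition 2 there uses initial functions in $H^1$. States reachable from zero lie in $D(\A)$ \cite{RS07}. Hence null controllability from $M_2$ amounts to Definition~\ref{def} together with $\e^{\A t}M_2\subset D(\A)$ for some $t$. The last property does not involve $B$, and fails already for $\dot z(t)=\dot z(t-1)+u(t)$; compare \cite[Section 2]{BRS19}. This is why we work in $H^1$.

Let $\cost_T\le\infty$ be the least $M$ such that each $\varphi$ extends to a $T$-trajectory with $\|z\|_{H^1}\le M\|\varphi\|_{H^1}$.

\begin{lemma}\label{costlem}
\begin{enumerate}
\item The system is exactly null controllable at time $T$ if and only if $\cost_T<\infty$.
\item $\cost_T$ is a lower semicontinuous function of $(A_2,A_3)\in L_2\times L_2$.
\item Let $\cost_T\le M$, $0<t_0\le1$, and let $g\in L_2(\Rset;\Cset^n)$ be supported in $[-t_0,0]$. There are $z\in H^1(\Rset;\Cset^n)$ supported in $[-t_0,T-1]$ and $u$ supported in $[0,T]$ with
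$$
\D z=g+Bu,\qquad \|z\|_{H^1}+\|u\|_{L_2}\le CM\|g\|_{L_2}.
$$
The constant $C$ is uniform over $L_2$-bounded sets of kernels.
\end{enumerate}
\end{lemma}
\begin{proof}
The $T$-trajectories form a closed subspace of $H^1$, so 1 follows from the open mapping theorem. If the kernels converge in $L_2$, a weak $H^1$-limit of $T$-trajectories is a $T$-trajectory of the limit system. This gives 2. For 3, solve $\D\varphi=g$ on $(-t_0,0)$ with $\varphi=0$ for $t\le-t_0$. This is a Volterra convolution equation for $\dot\varphi$ with an $L_2$ kernel. Its integral operator has norm $O(\omega^{-1/2})$ for the weight $\e^{-\omega t}$, uniformly over bounded sets of kernels. Hence $\|\varphi\|_{H^1}\le C\|g\|$, and we extend the real and imaginary parts of $\varphi$ to $T$-trajectories.
\end{proof}

For completeness we derive the theorem of \cite{RSB17} from Definition~\ref{def}.

\begin{proposition}\label{nec}
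Exact null controllability implies Conditions 1 and 2.
\end{proposition}
\begin{proof}
Let $q$ be a unit row with $qB=0$, and let $\lambda=\lambda_0+2\pi\ii k$, $k\in\mathbb Z$. Lemma~\ref{costlem} with $g=\e^{\lambda t}q^*$ on $[-1,0]$ gives $q\Delta(\lambda)\hat z(\lambda)=1$, where $(1+|\lambda|)|\hat z(\lambda)|$ is bounded in $k$. So $|q\Delta(\lambda)|\ge c(1+|\lambda|)$, which gives Condition 1. If $qA_{-1}=\e^{\lambda_0}q$, then $q\Delta(\lambda)/\lambda\to0$ as $k\to\infty$ by the Riemann--Lebesgue lemma, a contradiction.
\end{proof}

\subsection{Sums of exponentials}
Divide $\Cset$ into unit squares with integer vertices. The squares in the strip $-i-1<\real\lambda\le-i$ form \emph{column $i$}. For $\phi\in L_2$ supported in a fixed bounded interval, the mean value inequality and the Plancherel theorem give
\begin{equation}\label{PP}
\sum_{\square\text{ in column }i}\ \sup_\square|\hat\phi|^2\le C\int\e^{2it}|\phi(t)|^2\dd t .
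\end{equation}
Let the points $\lambda_j$ lie in column $i$, at most $k$ in each square. Applying (\ref{PP}) to $\phi(-t)$, we get by duality
\begin{equation}\label{PPdual}
\Big\|\sum_j\gamma_j\e^{\lambda_jt}\Big\|_{L_2(\tau,T)}^2\le Ck\,\e^{-2i\tau}\sum_j|\gamma_j|^2 ,
\end{equation}
uniformly for $i$ bounded below.

\subsection{Two technical lemmas}
Fix $a\ge1$ and $0<\vartheta<1$. For complex $x\ne0$ and $y$ we have
\begin{equation}\label{frac}
\int_{-a}^a|x+ty|^{-\vartheta}\dd t\le C|x|^{-\vartheta},
\end{equation}
as one sees by separating the cases $2a|y|\le|x|$ and $2a|y|>|x|$. For a nonconstant polynomial $p$ with simple zeros put
$$
S(p)=\sum_{p(\mu)=0}|p'(\mu)|^{-\vartheta},
$$
and let $S(p)=\infty$ for all other polynomials.

\begin{lemma}\label{koebe}
If $p_0,p_1$ are complex polynomials of degree at most $N$, $N\geq1$, then
$$
\int_{-a}^aS(p_0+tp_1)\dd t\le CN^2S(p_0),\qquad C=C(a,\vartheta).
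$$
\end{lemma}
\begin{proof}
Let $S(p_0)<\infty$. The polynomial $p=p_0+tp_1$ is constant for at most one $t$. By (\ref{frac}), the common zeros of $p_0$ and $p_1$ contribute at most $CS(p_0)$ to the integral. This settles the case where $p_1$ is a constant multiple of $p_0$.

Otherwise $\phi=-p_0/p_1$ is a nonconstant rational function of degree at most $N$. For $t\neq0$, every other zero $\lambda$ of $p$ satisfies $p_0(\lambda)\ne0$, $\phi(\lambda)=t$ and $p'(\lambda)=p_0(\lambda)\phi'(\lambda)/t$. If $t$ is not a critical value of $\phi$, the partial fraction expansion of $1/p_0$ gives
$$
\frac1{p'(\lambda)}=\sum_{p_0(\mu)=0}\frac{t}{p_0'(\mu)\,\phi'(\lambda)(\lambda-\mu)} .
$$
Let $V_\mu$ consist of $0$ and of the finite numbers among $\phi(\mu)$, $\phi(\infty)$ and the critical values of $\phi$. It has at most $2N+1$ points. For $t\notin V_\mu$, the branch of $\phi^{-1}$ sending $t$ to $\lambda$ is holomorphic and univalent in the disc of radius $\dist(t,V_\mu)$ about $t$, and it omits $\mu$. The Koebe quarter theorem yields
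$$
|\phi'(\lambda)(\lambda-\mu)|\ge\tfrac14\dist(t,V_\mu).
$$
Since $x\mapsto x^\vartheta$ is subadditive, these zeros contribute to $S(p)$ at most
$$
N(4a)^\vartheta\sum_\mu|p_0'(\mu)|^{-\vartheta}\dist(t,V_\mu)^{-\vartheta}.
$$
Finally, $\int_{-a}^a\dist(t,V_\mu)^{-\vartheta}\dd t\le CN$.
\end{proof}

Let $n\ge2$ and $r=n-1$. Write $H=(H_1\ \ H_2)$, where $H_2$ is the last column. Let $\Omega$ be the cube of matrices $H$ with entries in $[-a,a]$.

\begin{lemma}\label{cover}
For every $k_0\ge1$ there is $C=C(n,a,\vartheta,k_0)$ with the following property. Let $0<\delta<1/2$. Let an $r\times n$ matrix $W(\lambda)$ and a column $\beta(\lambda)\in\Cset^r$ be holomorphic and bounded by $\delta^{-k_0}$ for $|\lambda|<8$. For unit rows $q$ put
$$
d(\lambda)=\det(I-W(\lambda)H_1),\qquad
\psi(\lambda,q)=|d'(\lambda)|\min\{1,|q(\beta(\lambda)+W(\lambda)H_2)|\}.
$$
Then there is a set $E$, covered by at most $C\delta^{\vartheta-n^2}$ cubes of side $\delta$, such that for $H\in\Omega\setminus E$:
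\begin{enumerate}
\item $d$ has at most $C\log(1/\delta)$ zeros in $|\lambda|\le1$;
\item $\psi(\lambda,q)>\delta$ whenever $|\lambda|\le1$, $|q|=1$ and $q(I-W(\lambda)H_1)=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume that $\delta$ is small. Put $\Lambda=\log(1/\delta)$. As $\vartheta<1$ is arbitrary, a factor $\Lambda^C$ in the number of cubes is harmless. Choose a constant $k_1$ such that $d,W,\beta$ and their first two derivatives are bounded by $\delta^{-k_1}$ for $|\lambda|\le6$. Put $\varrho=\delta^{k_1+1}$.

\emph{Step 1.} For $\delta\le\eta\le1$, let $E_1(\eta)$ be the set of $H\in\Omega$ such that $|d(\lambda_0)|\le\delta\varrho$ and $|d'(\lambda_0)|\le\eta$ at some point $|\lambda_0|\le2$. We claim that
\begin{equation}\label{E1}
\meas E_1(\eta)\le C\Lambda^C\eta^\vartheta .
\end{equation}
For some $N\le C\Lambda$, the Taylor polynomial $d_N$ of $d$ of degree $N-1$ satisfies $|d-d_N|\le\delta\varrho$ for $|\lambda|\le3$. The polynomial $p_H=\lambda d_N$ is affine in each entry of $H_1$, and equals $\lambda$ when $H_1=0$. Applying Lemma~\ref{koebe} to the entries one at a time, we obtain
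$$
\int_\Omega S(p_H)\dd H\le CN^{2nr}.
$$
Let $H\in E_1(\eta)$ and $S(p_H)<\infty$. By Taylor's formula, $|p_H|\le12\eta\varrho$ in the disc $|\lambda-\lambda_0|\le\varrho$. Comparing areas, we find in this disc a point at distance at least $\varrho/(2N)$ from all zeros of $p_H$. At this point the partial fraction expansion of $1/p_H$ gives
$$
\frac1{12\eta\varrho}\le\frac{2N}\varrho\sum_{p_H(\mu)=0}\frac1{|p_H'(\mu)|}\le\frac{2N}\varrho S(p_H)^{1/\vartheta}.
$$
Chebyshev's inequality proves (\ref{E1}).

\emph{Step 2.} Let $E_0=\{H\in\Omega:|d(0)|\le\delta\}$. Applying (\ref{frac}) entry by entry gives $\meas E_0\le C\delta^\vartheta$. Outside $E_0$, Jensen's formula bounds the number of zeros of $d$ in $|\lambda|\le2$ by $C\Lambda$.

Let $E_2$ be the set of $H\in\Omega\setminus(E_0\cup E_1(\delta))$ such that $\psi(\lambda_*,q_*)\le4\delta$ for some $|\lambda_*|\le2$ and some unit row with $q_*=q_*W(\lambda_*)H_1$. Fix $H_1$. The zeros $\lambda_*$ are simple, so each determines $q_*$ up to a phase. Neither depends on $H_2$, and $|q_*W(\lambda_*)|\ge c$. Thus the section of $E_2$ over $H_1$ has measure at most $C\Lambda\delta/\eta(H_1)$, where $\eta(H_1)>\delta$ is the minimum of $1$ and the numbers $|d'(\lambda_*)|$. Splitting according to the dyadic size of $\eta(H_1)$ and using (\ref{E1}), we get $\meas E_2\le C\Lambda^C\delta^\vartheta$.

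\emph{Step 3.} For a large constant $k$ put
$$
J(H)=\min_{|\lambda|\le1,\ |q|=1}\left\{\delta^{-k}|q(I-W(\lambda)H_1)|+\psi(\lambda,q)\right\}.
$$
We show that $\{J\le3\delta\}\subset E_0\cup E_1(2\delta)\cup E_2$. In this step the exponents $C$ do not depend on $k$. Let $J(H)\le3\delta$, $H\notin E_0\cup E_1(2\delta)$, and let $(\lambda,q)$ be a minimizer. Then $|d(\lambda)|\le\delta^{k-C}$, and therefore $|d'(\lambda)|>2\delta$. By Rouch\'e's theorem, $d$ has a zero $\lambda_*$ with $|\lambda_*-\lambda|\le\delta^{k-C}$ and $|d'(\lambda_*)|\ge\delta$. The formula
$$
d'=-\operatorname{tr}\big(\adj(I-WH_1)\,W'H_1\big)
$$
shows that $I-W(\lambda_*)H_1$ has $r-1$ singular values not less than $\delta^C$. Hence $q$ is within $\delta^{k-C}$ of a unit left null vector $q_*$ of this matrix. So $\psi(\lambda_*,q_*)\le3\delta+\delta^{k-C}\le4\delta$, and $H\in E_2$.

\emph{Step 4.} In the definition of $J$, replace $W,\beta,d'$ by Taylor polynomials in $\lambda$ of degree at most $C\Lambda$, so that the new function $\tilde J$ satisfies $|\tilde J-J|\le\delta$ on $\Omega$. Let $E=E_0\cup\{H\in\Omega:\tilde J\le2\delta\}$. Assertions 1 and 2 hold outside $E$, and $\meas E\le C\Lambda^C\delta^\vartheta$ by Steps 1--3.

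The set $E$ is defined by a first order formula with a bounded number of variables and polynomials, of degree at most $C\Lambda$. Eliminating the quantifiers from such a formula produces at most $C\Lambda^C$ polynomials of degree at most $C\Lambda^C$ \cite[Chapter 14]{BPR}. So the boundary of $E$ lies in the zero set of a nonzero polynomial of degree $D\le C\Lambda^C$. By \cite{Won}, the $n\delta$-neighbourhood of such a zero set has measure at most $CD^{n^2}\delta$ in a fixed ball. A cube of the $\delta$-grid which meets $E$ lies in $E$ or in this neighbourhood. Hence there are at most $C\Lambda^C\delta^{\vartheta-n^2}$ such cubes.
\end{proof}

\section{The neutral type system: sufficiency and minimal time}\label{neutral}
\subsection{Sufficiency of the rank conditions}
Of Condition 1 we shall need only the case $\lambda=0$:
\begin{equation}\label{zero}
\rank\begin{pmatrix}\int_{-1}^0A_3(\theta)\dd\theta&B\end{pmatrix}=n .
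\end{equation}
Our main result is the following.

\begin{theorem}\label{main}
Let $B\ne0$, $A_2,A_3\in L_2$, and let (\ref{zero}) and Condition 2 hold. Let $\E_T$ be the set of $H\in\Rset^{n\times n}$ for which system (\ref{sysH}) is not exactly null controllable at time $T$. For $T>T_*=\max\{n,\ell+3\nu\}$, its Hausdorff dimension satisfies
$$
\dim\E_T\le n^2-1+\frac{2\nu}{T-\ell-\nu}<n^2 .
$$
In particular, (\ref{sysH}) is exactly null controllable for all $H$ outside a set of dimension at most $n^2-1$, and its minimal time is at most $T_*$ for almost all $H$.
\end{theorem}
\begin{proof}
For $n=1$ the set $\E_T$ is empty. Let $n\ge2$, $r=n-1$ and $w=\e^{-\lambda}$. In this proof $\D$ and $\Delta$ refer to (\ref{sysH}).

\emph{Step 1: reduction.} Adding to $A_{-1}$ or $A_3$ a matrix with range in $\Ima B$ does not change the $T$-trajectories. By (\ref{zero}), we may thus assume that $\tilde A_3(0)$ is invertible. Take $0\ne b\in\Ima B$. By Heymann's lemma and pole assignment \cite[Chapter 2]{Wonham}, we may replace $A_{-1}$ by a matrix $A$ such that $b$ is cyclic for $A|_\R$ and $A|_\R$ has the eigenvalues $0,1,\dots,\kappa-1$. It is enough to treat $B=b$.

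Cyclicity gives a row $h$ with $hA|_\R=0$ and $hb=1$. Replace $A$ by $(I-bh)A$; this changes neither $A|_\R$ nor the map induced on $\Rset^n/\R$. A change of basis acts on $H$ by similarity and so preserves dimensions. We can therefore assume that
$$
b=e_n,\qquad A=\begin{pmatrix}A'&a'\\0&0\end{pmatrix},
$$
where $A'$ is similar to the direct sum of $\operatorname{diag}(1,\dots,\kappa-1)$ and a nilpotent matrix of size $\ell$ and index $\nu$. Hence
\begin{equation}\label{resolv}
f_0:=\det(I-wA')=\prod_{k=1}^{\kappa-1}(1-kw),\qquad
\|(I-wA')^{-1}\|\le C|w|^{\nu-1}\quad(|w|\ge2).
\end{equation}
Condition 2 holds for $(A,b)$, so that
\begin{equation}\label{hautus}
q\neq0,\quad q(I-wA')=0\quad\Longrightarrow\quad qa'\ne0 .
\end{equation}
Let $P$ be the projection onto the first $r$ coordinates and $K=P(\tilde A_2+\tilde A_3/\lambda)$. Then
$$
P\Delta=\lambda\begin{pmatrix}Q_1&-Q_2\end{pmatrix},\qquad Q_1=I-wA'-KH_1,\qquad Q_2=wa'+KH_2 .
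$$
Put $f=\det Q_1$ and $F=\det(\lambda Q_1)=\lambda^rf$. The function $F$ is entire.

\emph{Step 2: the denominators do not vanish.} We claim that for $H$ outside a set $\mathcal N$ of dimension at most $n^2-1$ the following holds: $F(0)\ne0$, the zeros $\lambda_j$ of $F$ are simple, and $q_jQ_2(\lambda_j)\ne0$, where $q_j$ is a unit left null vector of $Q_1(\lambda_j)$.

First, $F(0)=\det(-P\tilde A_3(0)H_1)$ is a nonzero polynomial in $H_1$. Next, let $f_1,f_2$ be holomorphic in $\Cset\setminus\{0\}$ and let $f_1$ have only simple zeros. Then so does $f_1+tf_2$, except for countably many $t$. Indeed, a multiple zero either makes $t$ a critical value of $-f_1/f_2$, or is a common zero of $f_1,f_2$ at which $f_1'+tf_2'=0$. The function $f$ is affine in each entry of $H_1$ and equals $f_0$ for $H_1=0$. So its zeros are simple for almost all $H_1$.

Fix such an $H_1$. If $q_jK(\lambda_j)\ne0$, then $q_jQ_2(\lambda_j)\neq0$ for almost all $H_2$. If $q_jK(\lambda_j)=0$, the same holds for all $H_2$ by (\ref{hautus}). Thus the matrices $H$ for which $qQ_1(\lambda)=0$ and $f'(\lambda)\,qQ_2(\lambda)=0$, with some $\lambda\ne0$ and $|q|=1$, form a null set. This set is a projection of a real analytic set, hence a countable union of compact subanalytic sets. A subanalytic null set is a countable union of submanifolds of positive codimension \cite{BM}. The claim follows.

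\emph{Step 3: the denominators are not too small.} Fix the cube $\Omega$ and a number $\alpha$ with $2\nu<\alpha<T-\ell-\nu$. For $|w|\ge2$ put
$$
W=(I-wA')^{-1}K,\qquad\beta=(I-wA')^{-1}wa' .
$$
Then $Q_1=(I-wA')(I-WH_1)$, $Q_2=(I-wA')(\beta+WH_2)$ and $f=f_0d$, with $d$ as in Lemma~\ref{cover}.

For large $i$, call a square of column $i$ \emph{active} if it contains a zero of $f$ for some $H\in\Omega$. At such a zero $\|W\|\ge c$, so $\|K\|\ge c\,\e^{-(\nu-1)i}$. By (\ref{PP}), the sum of $\sup_\square\|K\|^2$ over the column is at most $C\e^{2i}$. Therefore
\begin{equation}\label{count}
\text{column $i$ contains at most $C\e^{2\nu i}$ active squares.}
\end{equation}
If $\nu=0$, there are none for large $i$, because $\|W\|\le Ci^{-1/2}$ by the Cauchy--Schwarz inequality.

Apply Lemma~\ref{cover} about the centre of each active square of column $i$, with $\delta=\e^{-\alpha i}$. By (\ref{resolv}), one $k_0$ serves for all large $i$. Let $\mathcal N_\alpha$ consist of the matrices which lie in infinitely many of the resulting sets $E$. Its $s$-dimensional Hausdorff measure vanishes as soon as
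$$
\sum_i\e^{2\nu i}\e^{-\alpha i(\vartheta-n^2+s)}<\infty .
$$
Hence $\dim\mathcal N_\alpha\le n^2-\vartheta+2\nu/\alpha$. We shall prove that $\E_T\cap\Omega\subset\mathcal N\cup\mathcal N_\alpha$. The theorem then follows on letting $\vartheta\to1$, $\alpha\to T-\ell-\nu$ and $a\to\infty$.

Fix $H\in\Omega\setminus(\mathcal N\cup\mathcal N_\alpha)$. From now on constants may depend on $H$. We assert that $\sup_j\real\lambda_j<\infty$, that a square of column $i$ contains at most $C(1+|i|)$ zeros, and that for $\lambda_j$ in column $i$
\begin{equation}\label{denom}
\frac1{|f'(\lambda_j)|}\left(1+\frac1{|q_jQ_2(\lambda_j)|}\right)\le C\e^{(\nu-\kappa+\alpha)i}.
\end{equation}
For $i$ beyond some $i_0$ we may assume $\nu\geq1$. The row $q_j(I-wA')$ is a left null vector of $I-WH_1$ of norm at least $c\,\e^{-(\nu-1)i}$, and $|f_0|\ge c\,\e^{(\kappa-1)i}$. So the assertions follow from Lemma~\ref{cover}.

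In the half-plane $\real\lambda\ge-i_0-2$ we have $K(\lambda)\to0$ as $|\lambda|\to\infty$. The function $f_0$ is $2\pi\ii$-periodic in $\lambda$, has simple zeros, and tends to $1$ as $\real\lambda\to+\infty$. By Rouch\'e's theorem, all but finitely many of the remaining $\lambda_j$ lie near distinct zeros of $f_0$, at distances tending to zero. By Step 2 and (\ref{hautus}), $|f'(\lambda_j)|$ and $|q_jQ_2(\lambda_j)|$ are bounded below on these zeros. This proves the assertions for $i\le i_0$.

\emph{Step 4: the moment problem.} Let $\varphi\in H^1(-1,0;\Rset^n)$. Extend it to an $H^1$ function on $(-\infty,0]$ which vanishes for $t\le-2$. Put $g=P\D\varphi$ for $t<0$ and $g=0$ for $t>0$. We look for $z=(x,v)$ of compact support, with $v$ scalar, such that $P\D z=g$ on $\Rset$, that is,
\begin{equation}\label{laplace}
\lambda Q_1\hat x=\hat g+\lambda Q_2\hat v .
\end{equation}
Since $T>n$ and $\alpha<T-\ell-\nu$, there are $\varepsilon>0$ and $\tau$ with
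$$
\max\{0,\nu-\kappa+\alpha\}+\varepsilon<\tau<T-n .
$$
Extend the last component of $\varphi$ to $v^0\in H^1(\Rset)$ supported in $[-2,\varepsilon]$, and put
$$
\gamma_j=-\frac1{f'(\lambda_j)}\left(\frac{q_j\hat g(\lambda_j)}{q_jQ_2(\lambda_j)}+\lambda_j\widehat{v^0}(\lambda_j)\right).
$$
By (\ref{denom}), and by (\ref{PP}) for $g$ and $\dot v^0$, the sum of $|\gamma_j|^2$ over column $i$ is at most $C(1+|i|)\e^{2(\nu-\kappa+\alpha+\varepsilon)i}$. Since $\inf|\lambda_j|>0$, inequality (\ref{PPdual}) shows that
\begin{equation}\label{series}
\sum_j\gamma_j\lambda_j^{-n}\e^{\lambda_jt}\quad\text{converges in }H^n(\tau,T)
\end{equation}
when summed column by column.

The function $F$ is the transform of a distribution $\mathsf F$, which is a sum of derivatives of order at most $r$ of finite measures on $[0,r]$. Let $r_0\le r$ be the right end of its support. Take a smooth $\chi$ equal to $0$ for $t\le\tau$ and to $1$ for $t\ge T-n$, and put $v_j=\mathsf F*(\chi\e^{\lambda_jt})$. Because $F(\lambda_j)=0$, the support of $v_j$ lies in $[\tau,T-n+r_0]\subset[\tau,T-1]$. Moreover,
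$$
\hat v_j(\lambda)=F(\lambda)\frac{\widehat{\dot\chi}(\lambda-\lambda_j)}{\lambda-\lambda_j},\qquad
\hat v_j(\lambda_k)=\lambda_j^rf'(\lambda_j)\delta_{jk}.
$$
Since $r=n-1$, it follows from (\ref{series}) that $v=v^0+\sum_j\gamma_j\lambda_j^{-n}v_j$ converges in $H^1(\Rset)$. By the choice of $\gamma_j$,
\begin{equation}\label{moment}
q_j\big(\hat g(\lambda_j)+\lambda_jQ_2(\lambda_j)\hat v(\lambda_j)\big)=0\quad\text{for all }j .
\end{equation}

\emph{Step 5: the trajectory.} Define $X$ by
\begin{equation}\label{cramer}
FX=\adj(\lambda Q_1)\,(\hat g+\lambda Q_2\hat v).
\end{equation}
At $\lambda_j$ the rows of the adjugate are multiples of $q_j$, so $X$ is entire by (\ref{moment}). An entire quotient of functions of exponential type is of exponential type \cite{Lev}. On a vertical line far to the right, $Q_1^{-1}$ and $Q_2$ are bounded, so $X$ and $\lambda X$ are square integrable there. By the Paley--Wiener theorem, $X=\hat x$ with $x\in H^1(\Rset)$ of compact support, and (\ref{laplace}) holds.

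The right side of (\ref{cramer}) is the transform of a distribution which vanishes for $t>r+T-n+r_0$. By the theorem of supports \cite[Theorem 4.3.3]{Hor}, the right ends of compact supports add under convolution. Hence $x=0$ for $t\ge r+T-n=T-1$.

For $t\leq0$ the function $v$ equals the last component of $\varphi$. So on this half-line $x-P\varphi$ solves a homogeneous neutral equation and vanishes near $-\infty$. By uniqueness it is zero. Thus the real part of $z=(x,v)$ gives a $T$-trajectory extending $\varphi$.
\end{proof}

If $A_2$ has bounded variation, then $\|K(\lambda)\|\le C\e^i/|\lambda|$ in column $i\geq1$, and the bound in (\ref{count}) becomes $C\e^{\nu i}$. The same proof then gives $\dim\E_T\le n^2-1+\nu/(T-\ell-\nu)$ for $T>\max\{n,\ell+2\nu\}$.

\begin{corollary}\label{equiv}
Let $A_{-1}$, $B\neq0$ and $A_2,A_3\in L_2$ be arbitrary. For all $H$ outside a set of Hausdorff dimension at most $n^2-1$, the following are equivalent:
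\begin{enumerate}
\item[(a)] system (\ref{sysH}) is exactly null controllable;
\item[(b)] system (\ref{sysH}) is completely stabilizable;
\item[(c)] system (\ref{sysH}) satisfies Conditions 1 and 2;
\item[(d)] equality (\ref{zero}) and Condition 2 hold.
\end{enumerate}
\end{corollary}
\begin{proof}
Proposition~\ref{nec} gives (a)$\Rightarrow$(c), taking $\lambda=0$ gives (c)$\Rightarrow$(d), and Theorem~\ref{main} gives (d)$\Rightarrow$(a). The equivalence of (b) and (c) is proved in \cite{RSB17}.
\end{proof}

The auxiliary matrix $H$ can be absorbed into the coefficients.

\begin{corollary}\label{coeff}
Let $(A_{-1},B)$, $B\neq0$, satisfy Condition 2. Let $L_1,\dots,L_N$ be operators of the form $L$ with arbitrary scalar $L_2$ kernels. For almost all real matrices $(G_1,\dots,G_N)$, the system
$$
\dot z(t)=A_{-1}\dot z(t-1)+\sum_{k=1}^NG_kL_kz_t+Bu(t)
$$
satisfies Condition 1 if and only if it is exactly null controllable at every time $T>T_*$.
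\end{corollary}
\begin{proof}
Let $Y$ be the set of tuples for which (\ref{zero}) holds and $\cost_T=\infty$ for some rational $T>T_*$. It is a Borel set by Lemma~\ref{costlem}. By Theorem~\ref{main}, for every tuple the set $\{H:(G_kH)_k\in Y\}$ is null. By Fubini's theorem, $\{(G_k)_k:(G_kH)_k\in Y\}$ is null for some invertible $H$. Hence $Y$ is null. The other implication is Proposition~\ref{nec}.
\end{proof}

\subsection{Optimality of the time for one input}
Let $m=1$ and $B=b$. If $\ell=0$, then Condition 1 alone is sufficient and the critical time is $n=T_*$ \cite{RS07,RSB16}. We turn to all the other pairs. A set is \emph{residual} if it contains a countable intersection of dense open sets.

\begin{theorem}\label{sharp}
Let $m=1$, let $(A_{-1},b)$, $b\neq0$, satisfy Condition 2 with $\ell\ge1$, and let $A_3\in L_2$ satisfy (\ref{zero}). For all $A_2$ in a residual subset of $L_2(-1,0;\Rset^{n\times n})$ the following holds.
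\begin{enumerate}
\item If $H$ is invertible and $T<T_*$, then (\ref{sysH}) is not exactly null controllable at time $T$. Hence the minimal time equals $T_*$ for almost every $H$.
\item For a residual set of matrices $H$, system (\ref{sysH}) satisfies Conditions 1 and 2 but is not exactly null controllable at any time.
\end{enumerate}
\end{theorem}

We first construct many small difference systems which are expensive to control. Each of them will then be placed at its own high frequency of $A_2$.

Let now $P$ be any real $(n-1)\times n$ matrix with kernel $\Rset b$. Assigning nonzero eigenvalues on $\R$ by feedback produces an invariant complement of $\R$. A second feedback, vanishing on this complement, makes the restriction to $\R$ nilpotent. We obtain a nilpotent matrix $A$ with $PA=PA_{-1}$ and a unit vector $\xi$ in the complement such that
$$
A^\kappa b=0,\quad A^\nu\xi=0,\quad\text{and}\quad b_*=A^{\kappa-1}b,\ \ \xi_*=A^{\nu-1}\xi\ \text{ are linearly independent.}
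$$
Given real rows $h_0,h_0'$, a real matrix $X_0$, an integer $p\ge3$ and real parameters $R>1$, $s$, $\gamma$, put
$$
\epsilon=R^{-p\nu},\quad\delta=\epsilon^2R^4,\quad
Y_0=\epsilon\xi(h_0'+sh_0)+\epsilon^{2n}X_0,\quad Y_1=\gamma\epsilon R\,\xi h_0,
$$
$$
\mathcal Q(\zeta)=P\big(I-\zeta^p(A+Y_0H)-\zeta^{p-1}Y_1H\big).
$$
For an integer $D\geq0$ and $M>0$ let
$$
\rho(R,H,s,\gamma)=\min\{\|\mathcal QZ-P\xi\|:\ Z\in\Rset^n[\zeta],\ \deg Z\le D,\ \|Z\|\le M\},
$$
where a polynomial is measured by the Euclidean norm of its coefficients.

\begin{lemma}\label{discrete}
For each invertible $H_0$ one can choose $h_0,h_0',X_0$ and a closed ball $U$ centred at $H_0$ as follows. For all $p,D,M$ there are $C_0$ and an integer $J\geq1$ such that, for all large $R$:
\begin{enumerate}
\item $\rho(R,H_0,s,0)\ge R^{-J}$ for some $s$ with $|s|\le C_0$;
\item if $D\le p(T_*-1)-6$, then for each $H\in U$ there are $\gamma\in\{0,1,\dots,p(n-1)\}$ and $s\in\delta\mathbb Z$, $|s|\le C_0$, with $\rho(R,H,s,\gamma)\ge R^{-J}$.
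\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: choice of the data.} Write $(X,h,h')=(X_0H,h_0H,h_0'H)$ and
$$
\mathsf A=A+\epsilon\xi h'+\epsilon^{2n}X,\qquad f(w)=h\adj(I-w\mathsf A)\,b .
$$
We want $(\mathsf A,b)$ to be controllable and $f$ to have degree $n-1$, simple roots and $f(0)=hb\neq0$. These requirements read $\Pi(\mathsf A,h)\ne0$ for a polynomial $\Pi$. It is not identically zero, since for a controllable pair the map $h\mapsto f$ is onto the polynomials of degree less than $n$. Setting $\epsilon=1$ shows that $\Pi$ is also nonzero as a polynomial in $(\epsilon,X,h,h')$. Let $\Pi_0(X,h,h')$ be its lowest nonzero coefficient in $\epsilon$. The conditions
$$
\Pi_0\ne0,\qquad c_1:=hb_*>0,\qquad c_2:=hb_*\cdot h'\xi_*-h'b_*\cdot h\xi_*>0
$$
define a nonempty open set of triples. As $H_0$ is invertible, we can choose $X_0,h_0,h_0'$ and $U$ so that they hold for all $H\in U$. Then $\Pi\ne0$ on $U$ for large $R$. All estimates below are uniform on $U$.

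\emph{Step 2: values at the roots.} The polynomial $f(\zeta^p)$ has $N=p(n-1)$ simple nonzero roots. Let $\zeta$ be one of them and $w=\zeta^p$. The matrix $\left(\begin{smallmatrix}I-w\mathsf A&b\\h&0\end{smallmatrix}\right)$ is singular. By controllability there is a row $q$ with $qb=0$ and $q(I-w\mathsf A)=h$.

Suppose that $\mathcal QZ=P\xi$ and put $y=hZ$. Multiplication by $q$ gives
$$
y(\zeta)=q\xi\,\big(1+\epsilon w(s+\gamma R/\zeta)\,y(\zeta)\big).
$$
Thus $y(\zeta)=0$ if $q\xi=0$, and otherwise
\begin{equation}\label{pole}
\epsilon w(s_\zeta-s)\,y(\zeta)=1,\qquad s_\zeta=\frac1{\epsilon w\,q\xi}-\frac{\gamma R}\zeta .
\end{equation}

\emph{Step 3: a real root.} For $w=O(R^p)$ we have
$$
G:=(I-wA-w\epsilon^{2n}X)^{-1}=\sum_{k<n}w^kA^k+O(R^{-p}),\qquad\det G\to1 .
$$
The formula for a rank one perturbation gives
$$
f(w)\det G=hGb\,(1-\epsilon w\,h'G\xi)+\epsilon w\,hG\xi\cdot h'Gb .
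$$
Hence $R^{-p(\kappa-1)}f(R^px)\to x^{\kappa-1}(c_1-c_2x^\nu)$ locally uniformly in $x$. The limit has a simple positive root, and $f$ is real. By Rouch\'e's theorem there is a positive root $\zeta_1\asymp R$ such that $w_1=\zeta_1^p$ satisfies
\begin{equation}\label{root}
|w_1f'(w_1)|\asymp R^{p(\kappa-1)},\qquad|R/\zeta-R/\zeta_1|\ge c_0>0\ \text{ for all other roots }\zeta .
\end{equation}
At $w_1$ we have $qG^{-1}=h+\epsilon w_1(q\xi)h'$. Multiplying by $Gb$, we get $0=hGb+\epsilon w_1(q\xi)\,h'Gb$. Here $hGb\asymp R^{p(\kappa-1)}$ and $h'Gb=O(R^{p(\kappa-1)})$. So $q\xi\ne0$, and
$$
s_*:=s_{\zeta_1}=-h'Gb/hGb-\gamma R/\zeta_1
$$
is real, with $|s_*|\le C_1$ for $0\le\gamma\le N$.

By (\ref{pole}), the equation $\mathcal QZ=P\xi$ has no polynomial solution for $s=s_*$. Thus $\max_{|s|\le C_1}\rho(R,H_0,s,0)$ is positive. By the Tarski--Seidenberg theorem it is a semialgebraic function of $R$. A positive semialgebraic function is at least $R^{-J}$ for some $J$ and all large $R$ \cite[Section 2.6]{BCR}. This proves 1.

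\emph{Step 4: parameters close to $s_*$.} Let $D\le p(T_*-1)-6$. By (\ref{root}), for each root $\zeta\ne\zeta_1$ with $q\xi\neq0$ the inequality $|s_\zeta-s_*|<c_0/2$ holds for at most one integer $\gamma$. Choose $\gamma\in\{0,\dots,N\}$ for which it never holds. We claim that for large $R$ and $|s'-s_*|\le\delta$,
\begin{equation}\label{nodes}
\max_{0\le i<N}\rho(R,H,s'+i\delta,\gamma)>0 .
\end{equation}
Suppose not. Put $d=D-N+1\le p(T_*-n)-5$. At each node $s=s'+i\delta$ we have a solution $Z$ with $\|Z\|\le M$, and the function $\zeta^{-d-1}y(\zeta)/f(\zeta^p)$ is $O(\zeta^{-2})$ at infinity. Its residues sum to zero. By (\ref{pole}), its residue at the origin equals
$$
\Phi(s)=\sum_{\zeta:\ q\xi\ne0}\frac{b_\zeta}{s-s_\zeta},\qquad b_\zeta=\frac{\zeta^{-d}}{p\,\epsilon w^2f'(w)} .
$$
On the other hand, this residue is zero if $d<0$. It is at most $CM$ in modulus in any case, because $f$ has bounded coefficients and $|f(0)|=|hb|\geq c$.

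The polynomial $\Psi(s)=\Phi(s)\prod_\zeta(s-s_\zeta)$ has degree less than $N$. Lagrange interpolation gives $|\Psi(s_*)|\le C\max_i|\Psi(s'+i\delta)|$. At the nodes we have $|s-s_*|\le N\delta$, and $|s-s_\zeta|\le2|s_*-s_\zeta|$ for $\zeta\ne\zeta_1$. Consequently
$$
|b_{\zeta_1}|\le C\delta\max_i|\Phi(s'+i\delta)| .
$$
If $T_*=n$, then $d<0$ and the right side is zero, which is impossible. Otherwise $T_*-n=3\nu-\kappa$, and (\ref{root}) gives
$$
CM\ge|b_{\zeta_1}|/\delta\asymp R^{p(3\nu-\kappa)-d-4}\ge R,
$$
which is impossible for large $R$. This proves (\ref{nodes}).

By continuity and compactness, the semialgebraic function
$$
R\longmapsto\min_{H\in U}\ \max_{\gamma\in\{0,\dots,N\},\,|s''|\le C_1}\ \min_{|s'-s''|\le\delta}\ \max_{0\le i<N}\rho(R,H,s'+i\delta,\gamma)
$$
is positive for large $R$. So it is at least $R^{-J}$ for some $J$. Taking $s'\in\delta\mathbb Z$ proves 2, with $C_0=C_1+1$.
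\end{proof}

\begin{proof}[Proof of Theorem~\ref{sharp}]
Write $\cost_T(A_2,H)$ for the cost of (\ref{sysH}). Fix a ball $U$ from Lemma~\ref{discrete}, a time $1<T<T_*$ and $M_0>0$. The set
$$
\mathcal G(U,T,M_0)=\{A_2:\cost_T(A_2,H)>M_0\text{ for all }H\in U\}
$$
is open, by lower semicontinuity and the compactness of $U$. We show that it is dense.

Let $A_2^0\in L_2$. Put $M=CM_0$, where $C$ is the constant of Lemma~\ref{costlem} for $\|A_2-A_2^0\|\le1$ and $H\in U$. Choose $p\geq3$ so large that $D=\lceil p(T-1)\rceil\le p(T_*-1)-6$, and take $C_0,J$ from Lemma~\ref{discrete}. Fix real functions $\phi\in C_c^\infty(-1/p,0)$ and $\chi\in C_c^\infty(0,1)$ such that $\|\phi\|_{L_2}=1$, $\int\chi=1$, and the moments of $\chi$ of orders $1,\dots,J$ vanish.

Let $R$ be large. Enumerate by $j=1,2,\dots$ the $O(1/\delta)$ pairs $(s,\gamma)$ allowed in part 2 of Lemma~\ref{discrete}. To each of them attach the kernel
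$$
k_j(\theta)=R\chi\big(R(\theta+1)\big)Y_0+R\chi\big(R(\theta+1-1/p)\big)Y_1 .
$$
Then $\sum_j\|k_j\|_{L_2}^2\le C\delta^{-1}\epsilon^2R^3=C/R$. For $\omega\in2\pi\mathbb N$ put
$$
A_2^\omega(\theta)=A_2^0(\theta)+2\sum_j\cos(j\omega\theta)\,k_j(\theta).
$$
As $\omega\to\infty$, the Riemann--Lebesgue lemma gives
$$
\|A_2^\omega-A_2^0\|^2\to2\sum_j\|k_j\|^2\le C/R,\qquad
\tilde A_2^\omega(\lambda+\ii j\omega)\to\tilde k_j(\lambda).
$$
So it suffices to show that, for $R$ large and fixed, $A_2^\omega\in\mathcal G(U,T,M_0)$ for all large $\omega$.

Otherwise $\cost_T(A_2^\omega,H_\omega)\le M_0$ along a sequence $\omega\to\infty$ with $H_\omega\to H$ in $U$. Choose $j$ such that $\rho(R,H,s,\gamma)\ge R^{-J}$. Apply Lemma~\ref{costlem} to $g=\e^{\ii j\omega t}\phi(t)\xi$, and let $z_\omega$ be the resulting function. The functions $\e^{-\ii j\omega t}\dot z_\omega$ are supported in $[-1/p,T-1]$ and have $L_2$ norm at most $M$. A subsequence converges weakly to some $y$, and the transforms converge pointwise. Passing to the limit in $P\Delta\hat z_\omega=P\hat g$ at the point $\lambda+\ii j\omega$, we get $P(I-\e^{-\lambda}A-\tilde k_jH)\hat y=P\xi\hat\phi$, that is,
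$$
P\Big(y(t)-Ay(t-1)-\int_{-1}^0k_j(\theta)Hy(t+\theta)\dd\theta\Big)=P\xi\,\phi(t).
$$
Taking real parts, we may assume that $y$ is real.

Put $Z_i=\int y(t)\phi(t-i/p)\dd t$. These vectors vanish unless $0\le i\le D$, and Bessel's inequality gives $\|Z\|\le M$ for $Z=\sum Z_i\zeta^i$. Test the last equation against $\phi(t-i/p)$, $0\le i\le D+p$. The moment conditions give $\int\chi(x)\phi(t-x/R)\dd x=\phi(t)+O(R^{-J-1})$, and so
$$
\|\mathcal QZ-P\xi\|\le CR^{-J-1},
$$
with $C$ independent of $R$, $H$ and $j$. For large $R$ this contradicts the choice of $j$. Density is proved.

Countably many balls $U$ cover the invertible matrices. Intersect the sets $\mathcal G(U,T,M_0)$ over these balls, over rational $T\in(1,T_*)$ and over positive integers $M_0$. With Theorem~\ref{main}, this gives assertion 1.

Next use part 1 of Lemma~\ref{discrete}, with $p=3$ and a single kernel $k_1$. The same argument shows that $\mathcal G(\{H_0\},T,M_0)$ is open and dense for every $T>1$. Intersect also these sets, over invertible rational $H_0$ and integers $T\geq2$, $M_0\geq1$. For $A_2$ in the intersection, the $G_\delta$ set $\{H:\cost_T(A_2,H)=\infty\text{ for all }T\}$ is dense. The matrices $H$ for which (\ref{sysH}) satisfies Condition 1 form a $G_\delta$ set too, and it is dense by Theorem~\ref{main} and Proposition~\ref{nec}. The intersection of these two sets gives assertion 2.
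\end{proof}

\section{Final observability}\label{observ}
The dual family consists of the observed systems
\begin{equation}\label{obs}
\dot z(t)=A_{-1}\dot z(t-1)+HLz_t,\qquad y(t)=\Gamma z(t-1).
\end{equation}
Following \cite{RSB17}, we call (\ref{obs}) exactly finally observable at time $T$ if all solutions with initial function in $H^1$ satisfy
$$
|z(T)-A_{-1}z(T-1)|+\|z\|_{L_2(T-1,T)}\le C\|y\|_{L_2(0,T)}.
$$

\begin{theorem}
Let $\Gamma\ne0$, and let the transposed data $A_{-1}^*,A_3^*,\Gamma^*$ satisfy (\ref{zero}) and Condition 2. Let $\ell,\nu,T_*$ belong to the pair $(A_{-1}^*,\Gamma^*)$, and let $T>T_*$. Then (\ref{obs}) is exactly finally observable at time $T$ for all $H$ outside a set of Hausdorff dimension at most $n^2-1+2\nu/(T-\ell-\nu)$.
\end{theorem}
\begin{proof}
The duality is that of \cite[Section 4]{RSB17}; we verify it in our spaces. The transposed system has the form (\ref{sysH}) with parameter $H^*$. The bound of Theorem~\ref{main} is continuous in $T$. So, outside a set of the stated dimension, this system is exactly null controllable at some time $T'\in(T-1,T)$.

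Let $\D$ and $\D^\dag$ be the operators of (\ref{obs}) and of the transposed system. For real $g$ supported in $[-1,0]$, Lemma~\ref{costlem} gives $x$ supported in $[-1,T'-1]$ and $u$ supported in $[0,T']$ with $\D^\dag x=g+\Gamma^*u$ and $\|u\|\le C\|g\|$. For $t\ge T'-1$,
$$
\int\langle\D^\dag x(s),z(t-s)\rangle\dd s=\int\langle x(s),(\D z)(t-s)\rangle\dd s=0 .
$$
Since $g$ is arbitrary, $\|z\|_{L_2(t,t+1)}\le C\|\Gamma z\|_{L_2(t-T',t)}$. The values $t=T'-1$ and $t=T-1$ give $\|z\|_{L_2(T'-1,T)}\le C\|y\|_{L_2(0,T)}$. The function
$$
z(t)-A_{-1}z(t-1)-H\int_{-1}^0A_2(\theta)z(t+\theta)\dd\theta
$$
has the derivative $H\int_{-1}^0A_3(\theta)z(t+\theta)\dd\theta$. Its norm in $H^1(T',T)$, and hence its value at $T$, is therefore bounded by $C\|y\|_{L_2(0,T)}$. The required estimate follows.
\end{proof}

\section{Examples}\label{examples}
In the three examples $m=1$, $n\geq2$, and $A_3$ satisfies (\ref{zero}).

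\subsection*{Example 1.}
Let $A_{-1}=0$. Then $\ell=n-1$, $\nu=1$ and $T_*=n+2$. For arbitrary $L_2$ kernels,
$$
\dim\E_T\le n^2-1+\frac2{T-n},\qquad T>n+2 .
$$
For generic $A_2$ and almost every $H$, the minimal time is exactly $n+2$. The kernels $A_2=(\theta+1)I$, $A_3=I$ give the ordinary system $\dot z=Hz+bu$. It is uncontrollable on the hypersurface $\det(b\ \ Hb\ \cdots\ H^{n-1}b)=0$. So the number $n^2-1$ in Theorem~\ref{main} cannot be decreased.

\subsection*{Example 2.}
Take the pair used in \cite[Example 5]{RSB17} to illustrate the conjecture:
$$
A_{-1}=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad b=\begin{pmatrix}1\\0\end{pmatrix}.
$$
Here $\ell=\nu=1$. Whatever the kernels, almost every system (\ref{sysH}) is exactly null controllable at all times $T>4$. By Theorem~\ref{sharp}, no smaller number has this property.

\subsection*{Example 3.}
Let $b=e_n$, and let $A_{-1}$ be the direct sum of a nilpotent Jordan block of size $n-1$ and of the number $0$. Then $\ell=\nu=n-1$ and $T_*=4(n-1)$, the largest value possible in dimension $n$. At the other extreme, $T_*=n$ for every pair with $\kappa\ge3\nu$, just as for a controllable pair.

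\section{Conclusion}
For $B\neq0$, arbitrary $L_2$ kernels and initial functions in $H^1$, the necessary conditions of \cite{RSB17} are sufficient in each family (\ref{sysH}) off a set of codimension at least one. There, exact null controllability and complete stabilizability coincide and reduce to two finite-dimensional rank tests. When these tests hold, almost every system of the family is null controllable in any time above $\max\{n,\ell+3\nu\}$, and for one input this number is optimal. We have not determined the optimal time for several inputs, the behaviour at $T=T_*$, or whether the dimension bound is attained for finite $T$.

\end{document}
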